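# TOP-p BUDGET INFLATION: TIGHT BOUNDS FOR KL-OPTIMAL INDEXERS VIA MOMENT MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Top-p sparse attention keeps the fewest tokens whose estimated attention mass reaches p. The analysis of CaliTopP showed that a correctly ranked indexer at its KL-optimal temperature can have KL error $O(n^{-1/2})$ on $n$ tokens and still select $\Omega(n^{1/4})$ times the teacher's budget. We determine the worst case. At KL error $\varepsilon\le1$ it is $\Theta(1+n\sqrt\varepsilon/\log n)$, and we identify the leading constant for small $\varepsilon$. The earlier $\Omega(n^{1/4})$ thus becomes a tight $\Theta(n^{3/4}/\log n)$. We then replace the temperature by an arbitrary log-linear calibrator with $d$ parameters. For every fixed $d$, the best achievable worst-case inflation is

$$\Theta\Big(1+\frac{n\varepsilon}{\log(1+\sqrt{n\varepsilon/Q_d})}\Big),\qquad Q_d=n^{1/(2^{d+1}-1)},$$

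and an explicit step function attains it. Consequently, $(1+o(1))\log_2\log n$ parameters are necessary and sufficient for bounded inflation at error $1/n$. At error $n^{-1/2}$, even $\sqrt n$ parameters leave inflation $\Omega(\sqrt n/\log n)$.

## 1 INTRODUCTION

Long contexts make dense attention expensive, and recent language models reduce this cost with a small indexer that decides which tokens to read. The indexer is usually distilled from dense attention with a forward KL loss (DeepSeek-AI, 2025). Since queries need different numbers of tokens, several systems select by cumulative mass instead of using a fixed count (Lin et al., 2025; Zhou et al., 2026).

The CaliTopP paper (Anonymous, 2026) showed that these two choices can conflict. Its Proposition 1 constructs a one-parameter indexer whose KL optimum ranks every token correctly and has vanishing error, yet selects unboundedly more tokens than the teacher. That result does not say how large the inflation can be, how small the error must be to exclude it, or how much additional parameters help.

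We answer these three questions. Each part of the argument faces an obstacle. ❶ Pinsker's inequality ignores the optimality of the temperature and gives the wrong order. ❷ An exact constant requires optimizing the teacher's budget and the shapes of both the peaks and the background. ❸ A lower bound for all calibrators must handle arbitrary features while preserving exact optimality and the token ordering. Our common tool is the moment-matching condition at a KL optimum.

We make three contributions:

- We determine the worst-case inflation at the KL-optimal temperature for all $n$ and all $\varepsilon\le1$, with the exact small-error constant for every $p$ (Theorem 1).
- We determine the minimax inflation over calibrators with any fixed number of parameters, and give a calibrator that attains it (Theorem 2(i)–(ii)).
- We prove a lower bound that survives polynomially many parameters. At the error level studied in CaliTopP, it exceeds the bound obtained there for one parameter (Theorem 2(iii)).

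## 2 RELATED WORK

### 2.1 Sparse Attention and Calibration

Budget analyses describe how many tokens a given attention distribution needs. Tzachristas et al. (2025) give truncation certificates and a budget formula for Gaussian scores. Yang & Li (2026) relate mass coverage to the gaps between ranked logits. We instead compare the budgets of a teacher and a fitted proxy.

Calibration methods include temperature scaling (Guo et al., 2017) and histogram binning (Zadrozny & Elkan, 2001). Dabah & Tirer (2024) show that temperature scaling can enlarge adaptive conformal prediction sets. Moment matching at a KL optimum is classical (Csiszár, 1975). Zucchet & Linderman (2026) use it to show that the student's entropy exceeds the teacher's by the residual KL. We use the same condition to bound top-p budgets.

Two further ideas have precedents elsewhere. Our step calibrator is a form of histogram binning, and its thresholds follow the square-root recursion used for bandits with few batches or switches (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Our leading constant involves the maximal variance of the surprisal, studied by Reeb & Wolf (2015).

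### 2.2 CaliTopP

The closest result is Proposition 1 of Anonymous (2026). It uses three probability levels and about $\sqrt n$ important tokens to obtain KL error $O(n^{-1/2})$ and inflation $\Omega(n^{1/4})$. It moves mass between peaks so that the temperature remains optimal while the peaks as a whole lack mass.

Our lower bound for temperature scaling borrows this device. Its order, without the constant, can also be reached by retuning that construction. The new content is the matching upper bound, the constant, and the results for general calibrators.

## 3 WHY CALIBRATION REDUCES BUT DOES NOT REMOVE OVER-SELECTION

This section gives informal explanations. The statements are in §4 and the proofs in Appendix A.

**What a Temperature Can Detect.** KL error $\varepsilon$ can hide a deficit $\delta\approx\sqrt\varepsilon$ in the important tokens. Recovering it from the background takes about $n\delta$ tokens. However, a few peaks stand about $\log n$ above a diffuse background in score, so the deficit shifts the mean score by $\delta\log n$. At the optimal temperature, changes within the peaks and within the background must cancel this shift. They can supply only about $\sqrt\varepsilon$, which limits the deficit to $\sqrt\varepsilon/\log n$.

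**What More Parameters Can Detect.** Suppose the calibrator matches the teacher's mass on each of $d+1$ probability bins. A token of probability $y\ge\varepsilon$ can still hide a deficit of about $\sqrt{\varepsilon y}$. If its bin extends down to $y'$, recovering that deficit can take $\sqrt{\varepsilon y}/y'$ tokens. Equalizing this cost across bins gives $y'\propto\sqrt y$.

**Why Other Features Do No Better.** On $d+2$ probability levels, some transfer of mass preserves normalization and all $d$ feature means. We put the top-p boundary where the cumulative transfer is largest. This reproduces the cost of one bin, whatever the features are.

## 4 TIGHT BOUNDS ON BUDGET INFLATION

### 4.1 Setting

Fix $p\in(0,1)$ and write $\bar p=1-p$. Throughout, $n\ge2$, $0<\varepsilon\le1$, and distributions on $[n]$ have full support. Logarithms are natural unless marked, and implicit constants may depend on $p$. The top-p budget is

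$$N_p(v)=\min\{|S|:v(S)\ge p\}.$$

Let $a$ be the teacher and $v$ the indexer's distribution. A *$d$-parameter calibrator* is any map $\phi:(0,1)\to\mathbb R^d$. It may depend on $n,p,\varepsilon$ and need not be continuous. It defines the family

$$q_\theta(i)\propto v_i\exp(\theta^\top\phi(v_i)),\qquad\theta\in\mathbb R^d.$$

The *fit* $q$ is the unique distribution in this family minimizing $\mathrm{KL}(a\|q_\theta)$ (Lemma 1). Temperature scaling is the case $\phi=\log$.

Call $(a,v)$ *admissible* if $\mathrm{KL}(a\|v)\le\varepsilon$ and the two distributions order the tokens identically, including ties. The worst-case inflation is

$$R_p(\phi;n,\varepsilon)=\sup_{(a,v)\text{ admissible}}\frac{N_p(q)}{N_p(a)}.$$

Taking $a=v$ shows that $R_p\ge1$. All our lower-bound constructions have $q=v$. As in CaliTopP, the inflated distribution is therefore both globally KL-optimal and correctly ranked.

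### 4.2 Temperature Scaling

Let $\lambda=\max_{t>0}t/\cosh t=0.6627\ldots$. For $m\in[0,1]$ and $t\ge0$, put

$$\beta(m,t)=1+m(e^t-1),\qquad \sigma_r(m,t)^2=(r-1)p\lambda^2+\bar p\,m(1-m)t^2,$$

and define

$$C_p=\frac{\sqrt2}{\bar p}\max_{r\in\{1,2\}}\sup_{m,t}\frac{\sigma_r(m,t)}{r\,\beta(m,t)}.\tag{1}$$

**Theorem 1** (Tight inflation at the optimal temperature)**.** *Let $A=n\sqrt\varepsilon/\log n$.*

*(i) Suppose that $\mathrm{KL}(a\|q)\le\varepsilon$ and $\sum_i(a_i-q_i)\log q_i=0$. Then, with $r=N_p(a)$ and no assumption on the orderings,*

$$N_p(q)\le 2r+3+\frac{6}{\bar p}A\log(r+2).$$

*(ii) Uniformly in $n$ and $\varepsilon$, $R_p(\log;n,\varepsilon)=\Theta(1+A)$.*

*(iii) If $\varepsilon\to0$ and $A\to\infty$, then $R_p(\log;n,\varepsilon)=(C_p+o(1))A$. For $p\ge2/3$,*

$$C_p=\frac{\lambda\sqrt{p/2}}{1-p}.$$

The equation in (i) says that rescaling the scores does not change the KL loss to first order. It holds at every single-query local optimum of any indexer class that is closed under positive rescaling.

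### 4.3 Arbitrary Calibrators

For $d\ge0$, define

$$Q_d=n^{1/(2^{d+1}-1)},\qquad T_d=\frac{n\varepsilon}{\log(1+\sqrt{n\varepsilon/Q_d})},\qquad y_j=(nQ_d)^{-(1-2^{-j})}.$$

The *step calibrator* is $\phi(y)=(\mathbf 1\{y>y_j\})_{j=1}^d$. It depends on neither $p$ nor $\varepsilon$.

**Theorem 2** (Minimax inflation with $d$ parameters)**.** *There is $c_p>0$ such that the following hold for all $n,\varepsilon,d$.*

*(i) Whenever $\mathrm{KL}(a\|v)\le\varepsilon$, regardless of the orderings, the fit of the step calibrator satisfies*

$$N_p(q)\le(3+7T_d/\bar p)\,N_p(a).$$

*(ii) Every $d$-parameter calibrator satisfies $R_p(\phi;n,\varepsilon)\ge c_pT_d/(d+1)^2$.*

*(iii) Every $d$-parameter calibrator satisfies*

$$R_p(\phi;n,\varepsilon)\ge c_p\min\Big\{\frac{n\varepsilon}{\log(2+n\varepsilon)},\frac n{d+1}\Big\}.$$

*In particular, $\inf_\phi R_p(\phi;n,\varepsilon)=\Theta(1+T_d)$ for every fixed $d$.*

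## 5 CONSEQUENCES

**Comparison of Rates.** Table 1 evaluates both theorems at the error level of CaliTopP. It also gives the error needed to keep inflation bounded.

Table 1: Worst-case inflation under correct ranking.

| Calibrator | Inflation at $\varepsilon\asymp n^{-1/2}$ | Bounded exactly when |
|---|---|---|
| Temperature (Anonymous, 2026) | $\Omega(n^{1/4})$ | – |
| None | $\Theta(n^{3/4})$ | $\varepsilon=O(n^{-2})$ |
| Temperature | $\Theta(n^{3/4}/\log n)$ | $\varepsilon=O(n^{-2}\log^2n)$ |
| Best with $d=1$ | $\Theta(n^{1/2}/\log n)$ | $\varepsilon=O(n^{-4/3})$ |
| Best with $d=2$ | $\Theta(n^{1/2}/\log n)$ | $\varepsilon=O(n^{-8/7})$ |
| Best with $d=\lceil\log_2\log_2n\rceil$ | $\Theta(n^{1/2}/\log n)$ | $\varepsilon=O(n^{-1})$ |

**Number of Parameters.** At $\varepsilon=1/n$ we have $T_d\ge\sqrt{Q_d}$. By Theorem 2(ii), bounded inflation forces $Q_d=O((d+1)^4)$, and hence $d\ge(1-o(1))\log_2\log n$. Conversely, $d=\lceil\log_2\log_2n\rceil$ gives $Q_d\le2$, so the inflation is $O(1+n\varepsilon/\log(2+n\varepsilon))$ for all $\varepsilon$. By part (iii), no calibrator with $d+1\le\log(2+n\varepsilon)/\varepsilon$ improves this order.

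**A Finite-Length Example.** Take $n=32768$, $p=0.9$ and $\delta=0.00225$. Let $v_1=11(p-\delta)/12$ and $v_2=(p-\delta)/12$. Set $a_1=v_1-u$ and $a_2=v_2+u+\delta$, and let each distribution be uniform on the remaining tokens. The choice $u=\delta\log(v_2/v_3)/\log11$ makes $v$ its own temperature fit. The KL values below are rounded.

| Distribution $q$ | $\mathrm{KL}(a\Vert q)$ | $N_{0.9}(q)$ |
|---|---|---|
| Teacher | 0 | 2 |
| Temperature fit | $9.5\times10^{-4}$ | 724 |
| Step fit, $d=1$ | $9.2\times10^{-4}$ | 2 |

The temperature fit inflates the budget $362\times$. The example in CaliTopP has the same $n$ and $p$, a slightly larger KL error, and inflation $4.04\times$.

**Scope.** These are worst-case bounds for a calibrator fitted to each query's teacher. Theorem 2(i) therefore measures what a calibrator can represent, and an inference procedure would still have to predict its parameters. Sharing the parameters across queries can restore inflation $\Omega(n\sqrt\varepsilon)$ (Appendix A.8). Our lower bounds concern KL fitting and do not apply to the budget loss of CaliTopP.

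## 6 CONCLUSION

An optimal temperature improves the worst-case top-p inflation of a KL-distilled indexer by only a logarithmic factor. Step calibrators give a polynomial improvement at polynomially small error, and they are minimax optimal for every fixed number of parameters. When $d$ grows with $n$, parts (i) and (ii) of Theorem 2 differ by a factor of order $(d+1)^2$, which we have not closed in general.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been formally verified.

## A PROOFS

Sections A.2–A.4 prove Theorem 1, and Sections A.5–A.7 prove Theorem 2. Every lower bound ends with the tail-amplification observation of Anonymous (2026, Lemma 1). If the leading tokens of $v$ have total mass $p-\delta$ and every other token has mass at most $b$, then $N_p(v)\ge\delta/b$.

### A.1 Moment Matching and Mass Transfer

Let $h(u)=(1+u)\log(1+u)-u$ and $\psi(t)=e^t-1-t$. Then

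$$\mathrm{KL}(a\|v)=\sum_iv_i\,h\Big(\frac{a_i-v_i}{v_i}\Big),\qquad h(u)\le\min\{u^2,\ u\log(1+u)\},\tag{2}$$

and $h(u)\sim u^2/2$ as $u\to0$. Define also

$$\mu(z)=\frac z{\log(1+z)},\qquad D(y)=\frac{\varepsilon}{\log(1+\sqrt{\varepsilon/y})}=\sqrt{\varepsilon y}\;\mu(\sqrt{\varepsilon/y}).$$

Both functions are increasing, and $1\le\mu(z)\le1+z$.

**Lemma 1** (Standard properties of KL)**.**

*(i) The fit exists, is unique, and is the member of the family satisfying $\sum_i(a_i-q_i)\phi(v_i)=0$. Moreover, $\mathrm{KL}(a\|q)\le\mathrm{KL}(a\|v)$.*

*(ii) If $\mathrm{KL}(a\|w)\le\varepsilon$, then for every $g\in\mathbb R^n$,*

$$\sum_i(a_i-w_i)g_i\le\varepsilon+\sum_iw_i\psi(g_i).\tag{3}$$

*(iii) If in addition $w_i\le y$, then $a_i-w_i\le\frac32D(y)$.*

*Proof.* (i) Up to a constant, the objective is

$$\log\sum_iv_ie^{\theta^\top\phi(v_i)}-\sum_ia_i\theta^\top\phi(v_i).$$

It is invariant along directions for which $\theta^\top\phi(v_i)$ is constant in $i$. On their orthogonal complement it is strictly convex. It is also coercive there, since full support gives $\max_i\theta^\top\phi(v_i)>\sum_ia_i\theta^\top\phi(v_i)$ for $\theta\ne0$. Setting the gradient to zero gives the moment condition, and comparing with $\theta=0$ gives the inequality.

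(ii) Young's inequality gives $ug\le h(u)+\psi(g)$. Take $u=a_i/w_i-1$, multiply by $w_i$, and sum.

(iii) Let $z=\sqrt{\varepsilon/y}$. Apply Eq. 3 with $g_i=\log(1+z)$ and all other coordinates zero, and use $\psi(g_i)=z-\log(1+z)\le z^2/2$. □

For $\phi=\log$, the vector $\log q$ is an affine function of $\log v$. The temperature fit therefore satisfies the hypotheses of Theorem 1(i).

### A.2 A Budget Bound at the Optimal Temperature

*Proof of Theorem 1(i).* Sort $q$ in decreasing order and let $K=N_p(q)$. We may assume $K>2r+3$. Put

$$P=\{1,\dots,K-1\},\quad b=q_K,\quad B=nb,\quad L=\log(1/b),\quad\ell_i=\log(1/q_i).$$

Since $q(P)<p$, we have $B>\bar p$ and $b<1/5$. In particular, $L>1$.

Choose $H$ with $|H|=r$ and $a(H)\ge p$. Let $M=P\setminus H$ and $\delta=a(H)-q(H)$. Then

$$\Delta:=\delta-q(M)+rb=\big(a(H)-q(P)\big)+\big(rb-q(H\setminus P)\big)\ge0.$$

**A statistic that counts the extra tokens.** Set $g_i=\ell_i$ on $H$ and $g_i=\max\{\ell_i-L,0\}$ elsewhere. Equivalently,

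$$g_i=(\ell_i-L)+L\mathbf 1_H(i)+(L-\ell_i)\mathbf 1_M(i).$$

By hypothesis, the first term has the same mean under $a$ and $q$. Since $\ell_i\le L$ on $M$,

$$\sum_i(a_i-q_i)g_i\ge L\delta-\sum_{i\in M}q_i(L-\ell_i)=L\Delta-rbL+\sum_{i\in M}q_i\ell_i.\tag{4}$$

The function $x\log(1/x)$ increases on $(0,1/e]$, and at most two tokens have mass above $1/e$. Thus $\sum_Mq_i\ell_i\ge(K-r-3)bL$, and

$$(K-2r-3)\,bL\le\sum_i(a_i-q_i)g_i.\tag{5}$$

**An exponential moment bound.** Outside $H$ we have $q_ie^{g_i}=\max\{q_i,b\}$. Hence

$$\sum_{i\notin H}q_ie^{g_i}\le q(M)+B,\qquad\sum_iq_ie^{g_i}\le Z:=r+2+B.\tag{6}$$

Let $\tau=1/\log Z<1$. Jensen's inequality gives $\sum_iq_ie^{\tau g_i}\le Z^\tau=e$. The power series of $\psi$ shows that $\psi(\sqrt\varepsilon x)\le\varepsilon\psi(x)$ for $x\ge0$. Applying Eq. 3 to $\sqrt\varepsilon\tau g$ therefore gives

$$\sum_i(a_i-q_i)g_i\le e\sqrt\varepsilon\log Z.\tag{7}$$

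Write $\log_+B=\max\{\log B,0\}$. Since $\log n=L+\log B\le L(1+\log_+B)$, Eqs. 5 and 7 yield

$$K-2r-3\le eA\cdot\frac{\log(r+2+B)\,(1+\log_+B)}{B}.\tag{8}$$

We have $\log(r+2+B)\le\log(r+2)+\sqrt{B/3}$. For $B\le1$, the fraction in Eq. 8 is thus at most $(\log(r+2)+1)/\bar p$. For $B\ge1$, it is at most $\log(r+2)+1$, because $1+\log B\le\min\{B,\sqrt{3B}\}$. Both bounds are at most $2\log(r+2)/\bar p$, and $2e<6$. □

### A.3 An Extremal Construction

Let $\varepsilon\to0$ and $A\to\infty$, which forces $n\to\infty$. Fix $r\in\{1,2\}$, $m\in(0,1)$ and $t>0$. Write $\beta=\beta(m,t)$ and $\sigma=\sigma_r(m,t)$. Fix $0<c<\sqrt2\sigma$ and put $\delta=c\sqrt\varepsilon/\log n$.

The distribution $v$ gives mass $p-\delta$ to $H=[r]$. If $r=2$, split this mass in the ratio $e^{2t_0}:1$, where $t_0$ maximizes $t/\cosh t$. Spread mass $(\bar p+\delta)(1-m)$ evenly over the next $\lfloor(n-r)(1-m)/\beta\rfloor$ tokens, and mass $(\bar p+\delta)m$ evenly over the rest. The two background levels are asymptotic to $\bar p\beta/n$ and $\bar p\beta e^{-t}/n$.

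Let $\ell_i=\log(1/v_i)$. Obtain $\tilde\ell$ by subtracting the conditional $v$-mean of $\ell$ on each of $H$ and $H^c$. Then $\tilde\ell$ is uniformly bounded, and

$$s_n^2:=\sum_iv_i\tilde\ell_i^2\to\sigma^2,\qquad\Lambda:=\mathbb E_v[\ell\mid H^c]-\mathbb E_v[\ell\mid H]=\log n+O(1).$$

Let $\chi=1/(p-\delta)$ on $H$ and $\chi=-1/(\bar p+\delta)$ on $H^c$. Define the teacher by

$$a_i=v_i(1+\eta\tilde\ell_i+\delta\chi_i),\qquad\eta=\delta\Lambda/s_n^2.$$

**Proposition 1** (Attainment of the constant)**.** *Eventually $(a,v)$ is admissible and $v$ is its own temperature fit. Moreover,*

$$\frac{N_p(v)}{N_p(a)}\ge(1-o(1))\frac{cA}{r\bar p\beta}.$$

*Consequently, $\liminf R_p(\log;n,\varepsilon)/A\ge C_p$.*

*Proof.* **Ordering.** We have $\sum_ia_i=1$ and $a(H)=p$. The ratio $a_i/v_i$ is constant on each level and tends to one uniformly. Ratios between distinct levels stay bounded away from one, so the orderings eventually agree.

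**Optimality.** We have $\sum_i(a_i-v_i)\ell_i=\eta s_n^2-\delta\Lambda=0$, so Lemma 1(i) gives $q=v$.

**Error and budget.** Since $\eta\sim c\sqrt\varepsilon/\sigma^2$ and $\delta=o(\sqrt\varepsilon)$, Eq. 2 gives $\mathrm{KL}(a\|v)\sim c^2\varepsilon/(2\sigma^2)<\varepsilon$. Also $N_p(a)\le r$ and $N_p(v)\ge(1-o(1))\delta n/(\bar p\beta)$. Let $c\uparrow\sqrt2\sigma$ and optimize over $r,m,t$. By continuity, excluding the boundary values of $m$ and $t$ does not change Eq. 1. □

### A.4 The Exact Constant

*Proof of Theorem 1(ii)–(iii).* **Reduction to bounded teacher budgets.** Let $\varepsilon\to0$ and $A\to\infty$. Consider fitted pairs for which $K/(rA)$ converges to a positive limit, in the notation of A.2. By Proposition 1, it suffices for the asymptotic formula to show that this limit is at most $C_p$.

Eq. 8 forces $r$ and $B$ to be bounded. Pass to a subsequence on which $r$ is constant and $B\to\bar p\beta_0$ for some $\beta_0\ge1$. Then $L\sim\log n$ and $bL=o(\sqrt\varepsilon)$.

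Since $r<K$, we have $q(H)<p\le a(H)$, so $\delta>0$. Pinsker's inequality gives $\delta\to0$. Hence $q(H)\to p$ and $q(M)\le\delta+rb\to0$. It follows that $\ell_*=\min_{i\in M}\ell_i$ tends to infinity, while $\ell_*\le L$. By Eqs. 4 and 7,

$$\ell_*\delta\le\ell_*(\Delta+q(M))\le L\Delta+\sum_{i\in M}q_i\ell_i=O(\sqrt\varepsilon).$$

Thus $\delta=o(\sqrt\varepsilon)$.

**Centering.** Obtain $\tilde g$ by subtracting the conditional $q$-mean of $g$ on each of $H$ and $H^c$. By Eq. 6, these means and $\sum_iq_ie^{|\tilde g_i|}$ are bounded. Replacing $g$ by $\tilde g$ changes the right side of Eq. 5 by $O(\delta)=o(\sqrt\varepsilon)$.

Pass to a further subsequence on which $\sum_iq_i\tilde g_i^2\to s^2$. For fixed $\kappa>0$, the exponential moment bound gives

$$\sum_iq_i\psi(\kappa\sqrt\varepsilon\tilde g_i)=(\kappa^2s^2/2+o(1))\,\varepsilon.$$

Apply Eq. 3 to $\kappa\sqrt\varepsilon\tilde g$, combine with Eq. 5, and optimize over $\kappa$. This yields

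$$\lim\frac K{rA}\le\frac1{r\bar p\beta_0}\inf_{\kappa>0}\Big(\frac1\kappa+\frac{\kappa s^2}2\Big)=\frac{\sqrt2\,s}{r\bar p\beta_0}.\tag{9}$$

**Variance on $H$.** Let $\pi=q(\cdot\mid H)$. Substituting $t=\frac12\log(\pi_i/\pi_j)$ in the definition of $\lambda$ shows that $\pi_i\pi_j\log^2(\pi_i/\pi_j)\le\lambda^2(\pi_i+\pi_j)^2$. Therefore

$$\mathrm{Var}_\pi(g)=\sum_{i<j}\pi_i\pi_j\log^2\frac{\pi_i}{\pi_j}\le\lambda^2\sum_{i<j}(\pi_i+\pi_j)=(r-1)\lambda^2.$$

**Variance on $H^c$.** Let $X\ge0$ have the law of $g$ under $q(\cdot\mid H^c)$. Set $t=\mathbb EX^2/\mathbb EX$ and $m=(\mathbb EX)^2/\mathbb EX^2$, with $m=t=0$ if $X\equiv0$. Then $\mathrm{Var}X=m(1-m)t^2$.

Jensen's inequality under the size-biased law of $X$ gives $\mathbb EX^k\ge mt^k$ for every integer $k\ge1$. Summing the exponential series and using Eq. 6,

$$\beta(m,t)\le\mathbb Ee^X\le\beta_0+o(1).$$

For $r\ge2$ we have $\sigma_r/r\le\sigma_2/2$, since $r-1\le r^2/4$. The two variance bounds and Eq. 1 now give

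$$\Big(\sum_iq_i\tilde g_i^2\Big)^{1/2}\le(1+o(1))\,\sigma_r(m,t)\le(1+o(1))\frac{C_p\,r\bar p\beta_0}{\sqrt2}.$$

So the limit in Eq. 9 is at most $C_p$.

**The closed form.** We have $e^t-1\ge t+t^2/2+t^3/6\ge\frac54t^2$. With $x=\beta(m,t)-1$, this gives $mt^2\le\frac45x$, so $0<C_p<\infty$.

If $p\ge2/3$, then $\frac45\bar p\le\frac25p\le p\lambda^2$, because $\lambda\ge1/\cosh1$. For $r\in\{1,2\}$ it follows that

$$\frac{\sigma_r^2}{r^2\beta^2}\le p\lambda^2\,\frac{r-1+x}{r^2(1+x)^2}\le\frac{p\lambda^2}4.$$

Equality holds at $r=2$ and $m=0$. This completes (iii).

**Uniformity.** The upper bound in (ii) follows from (i). Suppose the lower bound fails, so that $R/(1+A)\to0$ along some sequence, where $R=R_p(\log;n,\varepsilon)\ge1$. Then $A\to\infty$, and $\kappa=R/A$ satisfies $1/A\le\kappa\to0$.

For $\varepsilon'=\kappa\varepsilon\to0$, the corresponding scale is $A'=\sqrt\kappa A\ge\sqrt A\to\infty$. Monotonicity in $\varepsilon$ gives $R_p(\log;n,\varepsilon')/A'\le\sqrt\kappa\to0$, contradicting (iii). □

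### A.5 The Step Calibrator

Write $Q=Q_d$, $T=T_d$, $G=\sqrt{nQ}$ and $z_j=\sqrt{\varepsilon/y_j}$. The definitions give

$$y_0=1,\quad y_{j+1}=\sqrt{y_j}/G,\quad y_d=Q/n,\quad G^{2^{-d}}=Q,\quad T=nD(y_d)=G\sqrt\varepsilon\,\mu(z_d).\tag{10}$$

*Proof of Theorem 2(i).* The bins are $\mathcal B_j=\{i:y_{j+1}<v_i\le y_j\}$ for $j<d$, and $\mathcal B_d=\{i:v_i\le y_d\}$. By Lemma 1(i), on each nonempty bin

$$q_i=\rho_jv_i,\qquad\rho_j=a(\mathcal B_j)/v(\mathcal B_j).$$

Every $i\in\mathcal B_j$ satisfies

$$a_i-q_i\le\tfrac32D(y_j).\tag{11}$$

To see this, apply Lemma 1(iii) to $q$ if $\rho_j\le1$, and to $v$ if $\rho_j>1$.

Let $H$ be a top-p set of the teacher, $H_j=H\cap\mathcal B_j$, $r_j=|H_j|$ and $L_d=\log(1+z_d)$. For each $j$ with $r_j\ge1$, we choose $S_j\subseteq\mathcal B_j$ and $\Delta_j\ge0$ such that $q(S_j)\ge a(H_j)-\Delta_j$.

**Case 1: $\log(1+z_j)\ge L_d/2$.** This includes $j=d$. Here $D(y_j)\le2T/n$, so Eq. 11 lets us take $S_j=H_j$ and $\Delta_j=3r_jT/n$.

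Otherwise, $j<d$ and $z_d/z_j>e^{L_d/2}+1>L_d$. Eq. 10 then gives

$$\frac{D(y_j)}{y_{j+1}}=G\sqrt\varepsilon\,\mu(z_j)\le T,\qquad\frac\varepsilon{y_{j+1}}=G\sqrt\varepsilon\,z_j\le T.\tag{12}$$

We split these remaining bins according to $\rho_j$.

**Case 2: $\rho_j\ge1/2$.** Add tokens of $\mathcal B_j$ to $H_j$ until the $q$-mass reaches $a(H_j)$. This is possible because $q(\mathcal B_j)=a(\mathcal B_j)$. Each added token supplies at least $y_{j+1}/2$. By Eqs. 11–12, the resulting set has $|S_j|\le r_j+1+3r_jT$, and $\Delta_j=0$.

**Case 3: $\rho_j<1/2$.** Apply Eq. 3 with $w=v$ and $g=-(\log2)\mathbf 1_{\mathcal B_j}$. It gives $\frac12(1-\log2)\,v(\mathcal B_j)\le\varepsilon$. Hence $|\mathcal B_j|\le7\varepsilon/y_{j+1}\le7T$. Take $S_j=\mathcal B_j$ and $\Delta_j=0$.

**Completing the set.** The union of the $S_j$ has $q$-mass at least $p-\sum_j\Delta_j$. Whenever a set has mass below $p$, some token outside it has mass above $\bar p/n$. Adding such tokens gives

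$$N_p(q)\le\sum_j|S_j|+1+\frac n{\bar p}\sum_j\Delta_j\le1+(2+7T/\bar p)|H|.\qquad\square$$

### A.6 Two Levels That a Calibrator Cannot Separate

In this section and the next, let $f(y)=(1,\phi(y))\in\mathbb R^{d+1}$. If $a$ has positive entries and

$$\sum_i(a_i-v_i)f(v_i)=0,\tag{13}$$

then $a$ is a distribution and, by Lemma 1(i), the fit is $v$.

*Proof of Theorem 2(iii).* Let $\omega=\min\{\varepsilon/\log(2+n\varepsilon),\,1/(d+1)\}$. Since $R_p\ge1$, we may assume $n\omega\ge100/p$. Then $n\ge100/p$, $d+1\le n/100$ and $\omega\le\varepsilon$. Set $c=p\bar p/100$ and $\delta=c\omega$.

**Choosing the levels.** Put $\gamma=\bar p/((d+1)n)$ and $\xi_k=2\bar p/n+k\gamma$ for $0\le k\le d+1$. The $d+2$ nested spaces $V_k=\operatorname{span}f([\xi_0,\xi_k])$ have dimensions between $1$ and $d+1$. Hence $V_k=V_{k+1}$ for some $k$. Choose a basis $f(\zeta_1),\dots,f(\zeta_s)$ of this space with $\zeta_l\in[\xi_0,\xi_k]$.

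The interval $[\xi_k+\gamma/2,\xi_{k+1}]$ is uncountable, whereas countably many cubes of any given side length cover $\mathbb R^s$. The interval therefore contains points $y'<y$ such that

$$f(y)-f(y')=\sum_lc_lf(\zeta_l),$$

with $\max_l|c_l|$ as small as we wish.

**The distributions.** Let $v$ consist of:

- one token of mass $p-\delta-y$ and one of mass $y$;
- $N=\lfloor n/6\rfloor\ge n/7$ tokens of mass $y'$;
- one token of mass $\zeta_l$ for each $l$;
- filler tokens that share the remaining mass equally.

The second and third items have total mass at most $0.53\bar p$, and there are at least $4n/5$ fillers. Each filler thus has positive mass below $1.5\bar p/n$.

To obtain $a$, add $\delta$ to the token at $y$, subtract $\delta/N$ from each token at $y'$, and subtract $\delta c_l$ from the token at $\zeta_l$. Eq. 13 holds.

**Ordering.** We have $y+\delta<p-\delta-y$ and $\delta/N<\gamma/4$. For sufficiently small $c_l$, all masses therefore remain positive and the ordering is unchanged.

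**Error and budget.** We use Eq. 2. Since $\delta/y\le n\varepsilon$, the token at $y$ contributes at most $\delta\log(1+\delta/y)\le c\varepsilon$. The tokens at $y'$ contribute at most $\delta^2/(Ny')\le7\delta^2/(2\bar p)\le c\varepsilon$. The tokens at the $\zeta_l$ contribute arbitrarily little.

The pair is therefore admissible. Finally, $N_p(a)\le2$ and $N_p(v)\ge\delta n/(3\bar p)$, so the inflation is at least $pn\omega/600$. □

### A.7 A Matching Construction for Every Calibrator

*Proof of Theorem 2(ii).* Keep the notation of Eq. 10, and write $x=n\varepsilon$ and $z=z_d=\sqrt{x/Q}$.

**Reduction.** If $x\ge Q^{3/2}$, then $x\ge1$ and $z\ge x^{1/6}$, so $T\le6x/\log(2+x)$. Since $x/\log(2+x)\le n$, part (iii) proves the claim in this case.

Let $Q_*$ be a sufficiently large constant depending only on $p$. If $x<Q^{3/2}$ and $Q\le Q_*$, then $T\le\sqrt{xQ}+x$ is bounded, and $R_p\ge1$ suffices. We may thus assume $x<Q^{3/2}$ and $Q>Q_*$.

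**Choosing the levels.** Put $\Gamma=G\mu(z)$, so that $T=\Gamma\sqrt\varepsilon$. For $0\le k\le d$, define

$$\hat y_k=\Gamma^{-(2-2^{1-k})}\ge y_k/\mu(z)^2.$$

For $k<d$ we have $\hat y_{k+1}=\sqrt{\hat y_k}/\Gamma$ and $\hat y_k/\hat y_{k+1}=\Gamma^{2^{-k}}\ge Q$. Also $\mu(z)^2\le(1+z)^2\le4\sqrt Q$, and $y_{d-1}=Q^3/n$ when $d\ge1$. Hence

$$\hat y_d\ge\frac{\sqrt Q}{4n},\qquad\hat y_k\ge\frac{Q^{5/2}}{4n}\ge\varepsilon\quad(k<d).\tag{14}$$

Moreover, $1+\sqrt{\varepsilon/\hat y_d}\le1+z\mu(z)\le(1+z)^2$, so $D(\hat y_d)\ge T/(2n)$.

Our $d+2$ levels are $u_k=p\hat y_k/4$ for $k\le d$, and $u_{d+1}=2\bar p/n$. They satisfy

$$Tu_{k+1}\le4D(\hat y_k)\qquad(0\le k\le d).\tag{15}$$

For $k<d$, the left side equals $\frac p4\sqrt{\varepsilon\hat y_k}$. For $k=d$, use the preceding bound on $D(\hat y_d)$.

For large $Q_*$ we also have $u_k\ge4u_{k+1}$, $u_1\le\bar p/8$ and $d+2\le n/20$. The last inequality follows from $n\ge Q>Q_*$ and $2^{d+1}-1\le\log_2n$.

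**An undetectable transfer.** Choose $w\ne0$ with $\sum_{k=0}^{d+1}w_kf(u_k)=0$, which is possible by dimension. Let $W_k=w_0+\dots+w_k$, so that $W_{-1}=W_{d+1}=0$. Choose $j\in\{0,\dots,d\}$ maximizing $|W_j|$. With $c=p\bar p/1000$, rescale $w$ so that

$$W_j=\delta:=\frac{cTu_{j+1}}{d+1}.$$

Maximality gives $|w_k|\le2\delta$ for all $k$, and $w_j\ge0$. Since $D$ is increasing and $D(y)\le2\sqrt{\varepsilon y}$ for $y\ge\varepsilon$, Eqs. 14–15 give

$$\delta\le4cD(\hat y_j),\qquad\delta\le\frac{8c\sqrt\varepsilon}{d+1},\qquad\delta\le8c\sqrt{\varepsilon\hat y_{j-1}}\ \text{ if }j\ge1.\tag{16}$$

**The distributions.** Let $v$ consist of:

- a leading token of mass $p-\delta-\sum_{k\le j}u_k$, which exceeds $p/2$;
- one token at level $u_k$ for each $k\le j$;
- $\lceil\bar p/(4(d+1)u_k)\rceil$ tokens at level $u_k$ for each $k>j$, of total mass $m_k$;
- filler tokens that share the remaining mass equally.

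We have $m_k\ge\bar p/(4(d+1))$ and $\sum_{k>j}m_k\le\bar p/4+\frac43u_1\le\bar p/2$. The groups with $k>j$ therefore use at most $n/4$ tokens. At least $0.7n$ fillers remain, each with positive mass below $1.5\bar p/n$.

To obtain $a$, spread the change $w_k$ equally over the tokens at level $u_k$. Eq. 13 holds.

**Ordering.** By Eqs. 14 and 16, the relative change at level $k$ is at most $64c/\bar p$ for $k>j$, and at most $64c/p$ for $k<j$. Both bounds are below $1/10$.

The token at level $j$ can only gain mass. Its gain is at most $u_{j-1}/10$ if $j\ge1$, and at most $u_0/10$ if $j=0$. Consecutive levels differ by a factor of at least four, so they keep their order. They also remain below the leading token and above the fillers.

**Error.** By Eqs. 2 and 16, the levels other than $j$ contribute at most

$$\sum_{k>j}\frac{4\delta^2}{m_k}+\sum_{k<j}\frac{4\delta^2}{u_k}\le\Big(\frac{1024}{\bar p}+\frac{1400}p\Big)c^2\varepsilon<\frac\varepsilon2.$$

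For level $j$, let $\hat z=\sqrt{\varepsilon/\hat y_j}$. Then $w_j\le8cD(\hat y_j)$, so

$$\frac{w_j}{u_j}\le\frac{32c}p\,\hat z\mu(\hat z)\le\hat z(1+\hat z).$$

This level contributes at most

$$w_j\log(1+w_j/u_j)\le8cD(\hat y_j)\cdot2\log(1+\hat z)=16c\varepsilon<\varepsilon/2.$$

The pair is therefore admissible.

**Budget.** The first $j+2$ tokens have mass $p$ under $a$ and mass $p-\delta$ under $v$. Thus $N_p(a)\le d+2$, while $N_p(v)\ge\delta/u_{j+1}=cT/(d+1)$. The inflation is at least $cT/(2(d+1)^2)$. □

### A.8 Parameters Shared Across Queries

Let $\delta=p\bar p\sqrt\varepsilon/4$. Let $v$, $a^+$ and $a^-$ give the first token masses $p-\delta$, $p$ and $p-2\delta$, respectively, and let each be uniform on the other tokens. For $n$ large in terms of $p$, the orderings agree, and Eq. 2 shows that both pairs $(a^\pm,v)$ are admissible.

A calibrator with shared parameters returns the same $q$ on these two queries. Since $(a^++a^-)/2=v$, their average KL loss equals $\mathrm{KL}(v\|q)$ plus a constant. Its unique minimizer is $q=v$, for every calibrator. On the first query, $N_p(a^+)=1$ and $N_p(v)\ge(n-1)\delta=\Omega(n\sqrt\varepsilon)$. This matches the order of Theorem 2(i) with $d=0$.
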